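\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{A One-Step Convergence Proof for an\\ Asynchronous Distributed
Inference Method\\ on Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ren and Haupt on
EDANNI, an asynchronous distributed method for nonconvex nonsmooth problems.
We show that the first $T$ iterations, taken together, form a single inexact
proximal gradient step, without delay, in a space of $T$ times the
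dimension. Boundedness, stationarity and the sublinear rate all follow from
the elementary estimates for that one step, as does the extension to inexact
subproblems. The original assumptions and constant are retained. The
original rate statement omits a square on the stationarity measure. We prove
it with the square restored, and show by example that it is false without it.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a data set is spread over many machines, much of the
time needed to fit a model goes into waiting for messages. Asynchronous
methods wait less because they accept outdated gradients. This complicates
their analysis, since the error in one step depends on earlier steps and the
objective need not decrease from one iteration to the next.

We consider $m$ machines in a star network, with machine~$1$ as the master,
and the problem
\begin{align}\label{problem}
\min_{x\in\RR^p}\ \Phi(x):=f(x)+h(x),\qquad f:=\frac1m\sum_{j=1}^m f_j .
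\end{align}
The loss $f_j$ held by machine $j$ is smooth and may be nonconvex. The
regularizer $h$ is proper, lower semicontinuous and convex. For this problem
Ren and Haupt \cite{RH} introduced the Efficient Distributed Algorithm for
Nonconvex-Nonsmooth Inference (EDANNI).

\subsection{Main Results}
We give a new proof of their main theorem \cite[Theorem~III.1]{RH}, on the
convergence of EDANNI to stationary points. The idea is to regard
\begin{align*}
(x^0,\dots,x^{T-1})\ \longmapsto\ (x^1,\dots,x^{T})
\end{align*}
as \emph{one} proximal gradient step for the function
$\sum_{t<T}\Phi(y^t)$. The gradient error of a single iteration cannot be
bounded by the length of that iteration's step. The error of the stacked
step, however, is at most a constant times its length, because shifting a
sequence does not increase its norm. This is the only place where the delays
appear. The classical estimates for one step with relative error then give
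the whole theorem.

One correction to the statement is unavoidable. As printed, the theorem says
that the norm of the proximal gradient falls below $\epsilon$ within
$O(1/\epsilon)$ iterations. The argument in \cite{RH} bounds a sum of
\emph{squared} norms, and the square is lost in the lines following (15)
there. We prove the bound for the squared norm. Section~\ref{example} shows
that the printed version is false and that the exponent in the corrected one
is optimal. The separate result of \cite{RH} on strongly convex losses is not
treated here.

\subsection{Related Work}
EDANNI is an asynchronous relative of the approximate Newton method of Shamir
et al.\ \cite{SSZ}. Its analysis in \cite{RH} uses an augmented objective,
three lemmata, and a weighted Young inequality. The closest other proofs
concern explicit gradient steps with delays, a subject that goes back to
Bertsekas and Tsitsiklis \cite{BT}. Zhou et al.\ \cite{Zhou} and Peng et al.\
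\cite{PZZ} derive a descent inequality containing a window of past steps, sum
it over time, and then estimate the delays a second time to obtain
stationarity. Sun et al.\ \cite{Sun} put a weighted window into a Lyapunov
function, as do Zhu et al.\ \cite{ZHM} in a recent short analysis of the
smooth case. Wu et al.\ \cite{Wu} use a general theorem on delayed
recursions. Our proof has no delayed descent inequality, so it needs no device
for summing one, and no second estimate of the delays.

The ingredients are known. Bounding a stale gradient by the intervening steps
is standard \cite{BT,Zhou,RH}. Lemma~\ref{onestep} is a version of the
relative-error estimates of Luo and Tseng \cite{LT} and Attouch et al.\
\cite{ABS}, and its comparison of two proximal points also appears in
\cite{RH,PZZ}. Treating a delay as an operator of bounded gain on whole
trajectories comes from control theory; see Kao and Lincoln \cite{KL} and
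Fridman and Shaked \cite{FS}. Our contribution is to stack the objective along
with the errors, so that the entire run becomes an instance of the one-step
lemma. We have not seen this reduction elsewhere.

\smallskip\noindent\textbf{Notation.}
All norms are Euclidean, and sums over $t<T$ start at $t=0$. For $\mu\ge0$,
we call $h$ \emph{$\mu$-convex} if it is proper and lower semicontinuous and
$h-\frac\mu2\|\cdot\|^2$ is convex. We write
$\Prox_h(z):=\argmin_y\{h(y)+\frac12\|y-z\|^2\}$.

\section{Algorithm}
We recall the method of \cite{RH}. It takes a parameter $\rho>0$ and any
starting point $x^0\in\RR^p$. Workers evaluate their gradients at the iterates
they receive and send the results to the master. At iteration $t$, the newest
gradient that the master holds from machine $j$ is $\nabla f_j(x^{t_j})$. Its
own gradient is current, so $t_1=t$. The master computes
\begin{align}\label{update}
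x^{t+1}={}&\argmin_x\ f_1(x)+h(x)+\frac\rho2\|x-x^t\|^2\nonumber\\
&+\Big\langle\frac1m\sum_{j=1}^m\nabla f_j(x^{t_j})-\nabla f_1(x^t),\,
x-x^t\Big\rangle
\end{align}
and sends $x^{t+1}$ to the idle workers. It waits whenever this is needed to
maintain the following property, which is all that we use about the protocol.

\begin{assumption}[Bounded delay]\label{delay}
There is an integer $\tau\ge0$ such that $\max\{t-\tau,0\}\le t_j\le t$ for
all $t$ and $j$.
\end{assumption}

\section{Theoretical Analysis}
The remaining hypotheses are also those of \cite{RH}. Let $\mu\ge0$ be the
convexity modulus of $h$, so that $\gamma:=\rho+\mu$ is the modulus of
$h+\frac\rho2\|\cdot-x^t\|^2$.

\begin{assumption}\label{smooth}
Each $f_j$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{param}
\leavevmode
\begin{itemize}
\item[I.] For some $\delta>0$,
\begin{align*}
c:=\min\Big\{\frac\gamma2-\frac{3L}2-L\delta\tau,\
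\frac\rho2-\frac{L\tau}\delta\Big\}>0 .
\end{align*}
\item[II.] There is a number $\underline\Phi$ with $\Phi>\underline\Phi$ on
$\RR^p$.
\end{itemize}
\end{assumption}

Since $\gamma>L$, the subproblem \eqref{update} is strongly convex. Hence
$x^{t+1}$ is well defined and $h(x^{t+1})$ is finite. Stationarity is measured
by the proximal gradient
\begin{align}\label{residual}
R(x):=x-\Prox_h\big(x-\nabla f(x)\big),
\end{align}
a continuous map that vanishes exactly when $0\in\nabla f(x)+\partial h(x)$.

\begin{theorem}\label{main}
Under Assumptions~\ref{delay}, \ref{smooth} and \ref{param}, the iterates
\eqref{update} have the following properties.
\begin{itemize}
\item \textbf{(Boundedness of Sequence).} The steps $x^{t+1}-x^t$ tend to
$0$. If $\Phi(x)\to\infty$ as $\|x\|\to\infty$, then $\{x^t\}$ is bounded.
\item \textbf{(Convergence to Stationary Points).} We have $R(x^t)\to0$, and
all limit points of $\{x^t\}$ are stationary for \eqref{problem}.
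\item \textbf{(Sublinear Convergence Rate).} For $\epsilon>0$, the first time
$T_\epsilon$ at which $\|R(x^t)\|^2<\epsilon$ satisfies
\begin{align*}
T_\epsilon\le\frac\nu\epsilon+1,\qquad
\nu:=G\,\frac{2(2+\rho)^2+8L^2\tau}{c}.
\end{align*}
Here $G=\Phi(x^0)-\underline\Phi$ if this is finite. Otherwise $G$ is a
finite positive constant determined by the first step.
\end{itemize}
\end{theorem}

\begin{remark}
The proof gives slightly more. Assumption~\ref{param}~(I) can be weakened to
$\kappa:=\frac{\rho+\gamma}2-(\tau+\frac32)L>0$, with $4(1+\rho)^2G/\kappa$
in place of $\nu$. For $\mu=0$ this asks for $\rho>(\tau+\frac32)L$, whereas
Assumption~\ref{param}~(I) forces $\rho>(2\tau+\frac32)L$.
\end{remark}

We use two lemmata. The first concerns one proximal gradient step from $x$ to
$x+d$ with gradient error $e$. It involves neither time nor delays.

\begin{lemma}[One step]\label{onestep}
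On any Euclidean space, let $f$ have an $L$-Lipschitz gradient, let $h$ be
$\mu$-convex, and define $\Phi=f+h$ and $R$ by \eqref{residual}. Let
$\rho,K\ge0$ satisfy $\kappa:=\rho+\frac{\mu-L}2-K>0$. If $h(x)<\infty$ and
\begin{align*}
e-\rho d\in\nabla f(x)+\partial h(x+d),\qquad \|e\|\le K\|d\|,
\end{align*}
then
\begin{align*}
\Phi(x+d)+\kappa\|d\|^2\le\Phi(x),\qquad
\|R(x)\|\le2(1+\rho)\|d\|.
\end{align*}
\end{lemma}

The second says that a run of EDANNI is such a step. Fix $T\ge1$, put
$\Delta^t:=x^{t+1}-x^t$, and define on $(\RR^p)^T$
\begin{gather*}
X:=(x^0,\dots,x^{T-1}),\qquad D:=(\Delta^0,\dots,\Delta^{T-1}),\\
F(Y):=\sum_{t<T}f(y^t),\qquad H(Y):=\sum_{t<T}h(y^t).
\end{gather*}
Gradients, subdifferentials and proximal maps of these sums are computed block
by block. In particular, $\nabla F$ is $L$-Lipschitz and $H$ is $\mu$-convex,
whatever the value of $T$.

\begin{lemma}[A run is one step]\label{stack}
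There is a vector $E=(e^0,\dots,e^{T-1})$ with $\|E\|\le(\tau+1)L\|D\|$ and
\begin{align}\label{inclusion}
E-\rho D\in\nabla F(X)+\partial H(X+D).
\end{align}
\end{lemma}

Both lemmata are proved in the Appendix, in a few lines each.

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Take $K=(\tau+1)L$. Then $\kappa=\frac{\rho+\gamma}2-\frac{3L}2-L\tau$ is at
least the sum of the two entries defining $c$, so $\kappa\ge2c>0$.

Suppose first that $h(x^0)<\infty$. By Lemma~\ref{stack}, we may apply
Lemma~\ref{onestep} to $F$, $H$ and the step from $X$ to
$X+D=(x^1,\dots,x^T)$. After the common terms $\Phi(x^1),\dots,\Phi(x^{T-1})$
are cancelled, its two conclusions give
\begin{gather}
\Phi(x^T)+\kappa\|D\|^2\le\Phi(x^0)=\underline\Phi+G,\label{A}\\
\sum_{t=1}^{T-1}\|R(x^t)\|^2\le4(1+\rho)^2\|D\|^2
\le\frac{4(1+\rho)^2G}{\kappa}\le\nu.\label{B}
\end{gather}
These hold for every $T$. By \eqref{A}, $\sum_t\|\Delta^t\|^2$ is finite and
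the iterates stay in a sublevel set of $\Phi$, which proves the first claim.
By \eqref{B}, $R(x^t)\to0$, and the continuity of $R$ proves the second.
Taking $T=T_\epsilon$ in \eqref{B} gives $(T_\epsilon-1)\epsilon\le\nu$, which
is the third.

If $h(x^0)=\infty$, put $s^0:=e^0-\rho\Delta^0-\nabla f(x^0)$ and replace the
summand $t=0$ of $H$ by
\begin{align}\label{hzero}
h_0(y):=h(x^1)+\langle s^0,y-x^1\rangle+\frac\mu2\|y-x^1\|^2 .
\end{align}
This function is finite and $\mu$-convex, and at $x^1$ it has value $h(x^1)$
and gradient $s^0$. So \eqref{inclusion} still holds, and \eqref{A} and
\eqref{B} follow with $f(x^0)+h_0(x^0)$ in place of $\Phi(x^0)$. That is,
$G=f(x^0)+h_0(x^0)-\underline\Phi$.
\end{proof}

\subsection{Inexactly Solving the Subproblems}
Ren and Haupt also allow the master to solve \eqref{update} approximately. In
our proof this only increases $K$.

\begin{assumption}\label{inexact}
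For each $t\ge0$, the objective in \eqref{update} has a subgradient $\xi^t$ at
$x^{t+1}$. For some $c_1\ge0$ and all $t\ge1$,
$\|\xi^t\|^2\le c_1\|\Delta^{t-1}\|^2$.
\end{assumption}

\begin{corollary}
Theorem~\ref{main} holds for iterates satisfying Assumption~\ref{inexact},
with $G=f(x^0)+h_0(x^0)-\underline\Phi$, if $c$ is replaced in both
Assumption~\ref{param} and $\nu$ by
\begin{align*}
\tilde c:=\min\Big\{\frac{\gamma-1}2-\frac{3L}2-L\delta\tau,\
\frac{\rho-c_1}2-\frac{L\tau}\delta\Big\}.
\end{align*}
\end{corollary}

\begin{proof}
Define $e^t$ by \eqref{error} below, and use \eqref{hzero} in block $0$. Then
\eqref{inclusion} holds with $E+(0,\xi^1,\dots,\xi^{T-1})$ in place of $E$, so
we may take $K=(\tau+1)L+\sqrt{c_1}$. Since $\sqrt{c_1}\le(1+c_1)/2$, the
resulting $\kappa$ is at least $2\tilde c$. Lemma~\ref{onestep} again gives
\eqref{A} and \eqref{B}.
\end{proof}

\section{An Example}\label{example}
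Theorem~\ref{main} gives $\|R(x^t)\|<\epsilon$ within $\nu/\epsilon^2+1$
iterations. We now show that no smaller exponent is possible, even without
delays. The use of a slowly escaping trajectory on the line follows Cartis et
al.\ \cite{CGT}, who treat steepest descent.

\begin{proposition}
For each $\alpha\in(0,1]$ there is an instance of \eqref{problem} that has a
minimizer, and a run satisfying Assumptions~\ref{delay}, \ref{smooth} and
\ref{param}, for which $\|R(x^t)\|<\epsilon$ implies
$t+1>\epsilon^{-(2+\alpha)/(1+\alpha)}$.
\end{proposition}

\begin{proof}
Take $p=1$, $h=0$, $\tau=0$, $\rho=7$, and let every $f_j$ equal
\begin{align*}
f(x)=\frac1\alpha\begin{cases}
x^{-\alpha},&x\ge1,\\ 1-\sin(\alpha(x-1)),&x<1.\end{cases}
\end{align*}
The two pieces have the same value and slope at $1$, and $|f''|\le2$ on each.
The minimum value $0$ is attained. Thus the assumptions hold with $L=2$, and
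$R=f'$.

Write the iterates with subscripts and start at $x_0=1$. By \eqref{update},
$x_{t+1}$ is the zero of the strictly increasing function $f'(x)+7(x-x_t)$,
which is negative at $x_t$ when $x_t\ge1$. Hence the iterates increase and
$x_{t+1}-x_t=x_{t+1}^{-1-\alpha}/7$. By the mean value theorem,
\begin{align*}
x_{t+1}^{2+\alpha}-x_t^{2+\alpha}
\le(2+\alpha)\,x_{t+1}^{1+\alpha}(x_{t+1}-x_t)<1 .
\end{align*}
Therefore $x_t^{2+\alpha}\le t+1$, and
$|R(x_t)|=x_t^{-1-\alpha}\ge(t+1)^{-(1+\alpha)/(2+\alpha)}$.
\end{proof}

For $\alpha=1$, more than $\epsilon^{-3/2}-1$ iterations are needed. This
contradicts the unsquared statement in \cite{RH} for every choice of $\nu$. As
$\alpha\to0$, the exponent approaches $2$.

\section{Conclusion}
A run of EDANNI is one proximal gradient step in a product space, with an
error at most $(\tau+1)L$ times the length of the step. The main theorem of
\cite{RH}, with its rate stated for the squared proximal gradient, follows
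from the two basic estimates for that step. The master's local loss, the
delays, and inexact solutions affect the argument only through the error
constant $K$.

\appendices
\section{Proofs of Lemmata}

\subsection{Proof of Lemma~\ref{onestep}}
Put $s:=e-\rho d-\nabla f(x)\in\partial h(x+d)$. Smoothness of $f$ and
$\mu$-convexity of $h$ give
\begin{align*}
f(x+d)-f(x)&\le\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2,\\
h(x+d)-h(x)&\le\langle s,d\rangle-\tfrac\mu2\|d\|^2 .
\end{align*}
Their sum gives the first claim, because
$\langle\nabla f(x)+s,d\rangle=\langle e-\rho d,d\rangle\le(K-\rho)\|d\|^2$.

The map $\Prox_h$ is the inverse of the $(1+\mu)$-strongly monotone operator
$I+\partial h$. It is therefore $\frac1{1+\mu}$-Lipschitz, and it sends
$x+d+s$ to $x+d$. Hence
\begin{align*}
\|R(x)+d\|&=\|\Prox_h(x+d+s)-\Prox_h(x-\nabla f(x))\|\\
&\le\frac{\|(1-\rho)d+e\|}{1+\mu}\le\frac{1+\rho+K}{1+\mu}\,\|d\|.
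\end{align*}
Since $\kappa>0$ implies $K\le\rho+\mu$, the last fraction is at most
$1+2\rho$. The second claim follows. \qed

\subsection{Proof of Lemma~\ref{stack}}
The optimality condition for \eqref{update} reads
$e^t-\rho\Delta^t\in\nabla f(x^t)+\partial h(x^{t+1})$, where
\begin{align}\label{error}
e^t:={}&\nabla f_1(x^t)-\nabla f_1(x^{t+1})\nonumber\\
&+\frac1m\sum_{j=1}^m\big(\nabla f_j(x^t)-\nabla f_j(x^{t_j})\big).
\end{align}
This is block $t$ of \eqref{inclusion}. With $\Delta^t:=0$ for $t<0$,
Assumptions~\ref{delay} and \ref{smooth} give
\begin{align*}
\|e^t\|\le L\big(\|\Delta^t\|+\|\Delta^{t-1}\|+\dots+\|\Delta^{t-\tau}\|\big).
\end{align*}
For $0\le k\le\tau$, the shifted vector $(\|\Delta^{t-k}\|)_{0\le t<T}$ has
norm at most $\|D\|$. The triangle inequality in $\RR^T$ now gives
$\|E\|\le(\tau+1)L\|D\|$. \qed

\end{document}
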